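# Predictive Checks with Convex Diagnostics: Dimension-Free Validity and the Price of Holding Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive checks let a Bayesian modeler examine any diagnostic of the data, but their frequentist theory is mostly confined to asymptotically normal diagnostics. In this paper we treat all quasi-convex diagnostics, a class that includes maxima, ranges, norms and largest singular values. For Gaussian observations, we prove that linear diagnostics control the whole class. Whatever the prior, the true parameter and the dimension, a holdout predictive check (HPC) with type I error at most $a$ for linear diagnostics has type I error at most $a(1+\log(1/a))$ for quasi-convex ones. The result extends asymptotically to general consistent models. In regular models we obtain a smaller bound, which depends only on the split and is asymptotically exact at small levels. The posterior predictive check (PPC), in contrast, keeps its nominal level over the whole class. Finally, we show in the normal mean model that such exact validity requires using the data twice, and that it is incompatible with calibration.

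## 1 Introduction

Bayesian models are built by trial and revision, and predictive checks are the usual way to decide that a revision is needed. The modeler picks a diagnostic $d$, simulates replicated data from the fitted model, and asks whether real data give an unusually large value of $d$.

Let $y^{\rm rep}$ be drawn from the posterior predictive distribution given $y^{\rm obs}$. The PPC (Guttman, 1967; Rubin, 1984) compares it with $y^{\rm obs}$ itself. The HPC (Moran, Blei and Ranganath, 2024; Li and Huggins, 2022) compares it with independent data $y^{\rm new}$:
$$p_{\rm ppc}=\Pr\big(d(y^{\rm rep})\ge d(y^{\rm obs})\mid y^{\rm obs}\big),\qquad p_{\rm hpc}=\Pr\big(d(y^{\rm rep})\ge d(y^{\rm new})\mid y^{\rm obs},y^{\rm new}\big).$$
For either check, write $\mathrm{err}_\alpha(d)=\Pr(p\le\alpha)$ for the type I error at the true parameter. The check is *calibrated* if this equals $\alpha$, and *valid* if it is at most $\alpha$. Throughout, $0<\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. We write $\bar\Phi=1-\Phi$, and $\phi$ for the standard normal density.

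The accepted comparison is that the PPC uses the data twice and is conservative, while the HPC is calibrated. Moran et al. recommend the HPC because it frees the modeler to choose any diagnostic. But both halves of the comparison are theorems about asymptotically normal diagnostics, which in the limit are linear functions of a Gaussian vector. They do not cover the range of several similar group means, or the largest of many coordinates. Can a small $p$-value from such a diagnostic be trusted?

This paper answers the question for quasi-convex diagnostics. There are three main findings.

First, **linear diagnostics control all quasi-convex ones**. With Gaussian observations, enlarging the class costs the HPC at most a logarithmic factor in type I error. This is a finite-sample statement, it holds for every prior, and it does not involve the dimension.

Second, **in regular models the worst case has a simple form**. If the holdout set is $r$ times the size of the training set, the type I error of the HPC is asymptotically at most
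$$B_r(z)=\bar\Phi(z)+\frac{\arctan\sqrt r}{2\pi}\,e^{-z^2/2}.\tag{1}$$
For an equal split and $\alpha=0.05$, this is below $0.083$. The ratio of the worst-case error to this bound tends to one as $\alpha\to0$.

Third, **exact validity comes from the double use of the data**. In regular models the PPC is valid for every quasi-convex diagnostic. In the normal mean model, a check that simulates from the model can share this property only if its fit depends on the data being checked. It must then be conservative for some linear diagnostic.

Section 2 introduces the class of diagnostics and gives an example. Section 3 bounds the type I error of the HPC. Section 4 compares the checks, and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Related work

Robins, van der Vaart and Ventura (2000) proved that the PPC is conservative for asymptotically normal diagnostics in regular parametric models. Moran et al. (2024) and Li and Huggins (2022) proved that the HPC is calibrated for the same class. These are the closest results to ours. Some other diagnostics have been treated individually, such as a Kolmogorov–Smirnov statistic by Shen and Tokdar (2025).

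A second line of work allows arbitrary diagnostics but averages the type I error over the prior. Meng (1994) bounded this average by $2\alpha$ for the PPC; see also Rubin-Delanchy and Lawson (2014) and Barber and Ramdas (2026). Our bounds hold at a fixed parameter value. The conditional predictive checks of Bayarri and Berger (2000) take another route, by sampling replicates conditionally on an estimate. They usually require model-specific calculations.

Our main tool is the Gaussian inequality of Ehrhard (1983). Its consequence for shifts of a convex set (Lemma 1) is standard. The contribution here is the reduction of predictive checks to linear ones, together with the lower bounds. Convexity also yields size control for a modified bootstrap (Fang and Santos, 2019), and it governs the size of Bayesian tests of inequalities (Kaplan and Zhuo, 2021). The function $a(1+\log(1/a))$ is that of Fisher's rule for combining two $p$-values. Expressions like (1) appear in Davies (1977).

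## 2 Quasi-convex Diagnostics

A predictive $p$-value is unchanged by a strictly increasing transformation of the diagnostic. The natural form of convexity is therefore a condition on level sets.

**Definition 1.** A Borel function $d:\mathbb R^m\to(-\infty,\infty]$ is *quasi-convex* if $\{y:d(y)<t\}$ is convex for every $t$.

Examples include the mean, the maximum, the range, the sample variance, any norm, the residual sum of squares, and the largest singular value of a data matrix. The class is invariant under affine maps. It also has a decision-theoretic basis: every admissible test of a fixed Gaussian mean against unrestricted alternatives has a convex acceptance region, up to a null set (Birnbaum, 1955).

**Definition 2.** In the *Gaussian holdout setting*, $y^{\rm new}\sim N(\mu_0,I_m)$ is independent of $y^{\rm obs}$. Replicates are generated by drawing $\mu\sim\Pi(\cdot\mid y^{\rm obs})$ and then $y^{\rm rep}\sim N(\mu,I_m)$.

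Nothing is assumed about the law of $y^{\rm obs}$ or about the kernel $\Pi$. After whitening, this covers linear regression, Gaussian process regression and Bayesian neural networks with known noise covariance. Inference may be exact or approximate.

### 2.1 Example

Take a scalar mean with a flat prior and true value zero. Use one training observation $H$ and one holdout observation $Y$, both standard normal. Then $y^{\rm rep}\sim N(H,2)$.

Consider $d(y)=|y|$. The variables $U_\pm=\bar\Phi((Y\pm H)/\sqrt2)$ are independent and uniform, and
$$p_{\rm hpc}=\min(U_++U_-,\;2-U_+-U_-).$$
Hence $\mathrm{err}_\alpha(d)=\alpha^2$. The HPC is not calibrated, although it is valid. For $d(y)=-|y|$, which is not quasi-convex, the error is $2\alpha-\alpha^2$.

The second failure grows with the dimension. Take $m$ independent copies of the problem and $d(y)=-\|y\|^2$. For both the HPC and the PPC, the squared norm of the checked data is about $m$, while that of a replicate is about $3m$. Both checks reject the true model with probability tending to one. A dimension-free guarantee therefore needs some restriction on the diagnostic.

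## 3 The type I error of HPC $p$-values

We measure calibration with the *linear diagnostics*
$$\ell_v(y)=\langle v,y\rangle+\sqrt{1-\|v\|^2}\,\xi,\qquad \|v\|\le1,$$
where $\xi\sim N(0,1)$ is drawn afresh for each dataset. If $\mu-\mu_0$ is confined to a proper subspace, a residual contrast can play the role of $\xi$. In that case ordinary linear statistics suffice.

**Theorem 1.** *In the Gaussian holdout setting, let $a=\sup_{\|v\|\le1}\mathrm{err}_\alpha(\ell_v)$. Then every quasi-convex diagnostic satisfies*
$$\mathrm{err}_\alpha(d)\le a\big(1+\log(1/a)\big).$$
*The bound is optimal up to a constant factor. For each $\alpha\le1/4$ there is an instance with $a\le2\alpha$ and a quasi-convex $d$ with $\mathrm{err}_\alpha(d)\ge\alpha\lfloor\log_4(1/\alpha)\rfloor/20$.*

The proof replaces the convex set $\{d<d(y^{\rm new})\}$ by a half-space. The half-space has the same probability at $\mu_0$, and at least as much probability at every other mean. Its direction depends on the holdout data alone, so it cannot adapt to the errors of the posterior. This is why the dimension does not appear.

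A companion result allows non-Gaussian noise of unknown scale. Its hypothesis is that one-sided credible bounds have frequentist coverage.

**Theorem 2.** *Let $y^{\rm new}=\mu_0+\sigma_0\varepsilon$ be independent of $y^{\rm obs}$, where $\varepsilon$ has a log-concave density on $\mathbb R^m$. Generate replicates in the same way from $(\mu,\sigma)\sim\Pi(\cdot\mid y^{\rm obs})$, with $\sigma>0$. Suppose that for all $(v,c)\in\mathbb R^{m+1}$ and $s\in(0,1)$,*
$$\Pr\Big(\Pi\big(\langle v,\mu-\mu_0\rangle+c(\sigma-\sigma_0)\ge0\mid y^{\rm obs}\big)\le s\Big)\le s.\tag{2}$$
*Then $\mathrm{err}_\alpha(d)\le\alpha(1+\log(1/\alpha))$ for every quasi-convex $d$.*

*Condition (2) holds at every parameter in normal linear regression with prior $d\theta\,d\sigma/\sigma$ and an $n\times p$ training design of rank $p<n$.*

### 3.1 Gaussian regression

When the posterior is Gaussian, the bound improves. Consider
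$$y^{\rm obs}\sim N(X_{\rm obs}\theta_0,I_n),\qquad y^{\rm new}\sim N(X_{\rm new}\theta_0,I_m),$$
with a centered Gaussian prior of precision $\Lambda\succeq0$. The flat prior is $\Lambda=0$. Assume that $S=(X_{\rm obs}^\top X_{\rm obs}+\Lambda)^{-1}$ exists. Let $r$ be the largest eigenvalue of $X_{\rm new}SX_{\rm new}^\top$. For a normal mean with a flat prior, $r=m/n$.

**Theorem 3.** *Let $d$ be quasi-convex.*

*(a) If $\theta_0^\top\Lambda\theta_0<z^2$, then $\mathrm{err}_\alpha(d)\le B_r\big(\sqrt{z^2-\theta_0^\top\Lambda\theta_0}\,\big)$. In particular, with the flat prior, $\mathrm{err}_\alpha(d)\le B_r(z)$ at every $\theta_0$.*

*(b) If $\Lambda=0$ and $X_{\rm new}SX_{\rm new}^\top=rI_m$, then $\mathrm{err}_\alpha(d)\le\alpha$.*

Part (a) includes ridge regression with more coefficients than observations. Part (b) includes saturated models with a replicated design.

### 3.2 General models

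Now let the observations be i.i.d. from $F$, with $n$ used for training and $m$ held out. The model $\{P_\theta\}$ may be parametric or nonparametric.

Fix features $g$ with values in $\mathbb R^k$, finite third moment under $F$, and nonsingular covariance $\Sigma$. Write $Pg$ for the mean of $g$ under $P$, and $\bar g(y)$ for its average over a dataset. We consider the diagnostics $d(\bar g(y))$ with $d$ quasi-convex. Examples are the largest eigenvalue of a second-moment matrix and Pearson's distance from fixed cell probabilities. Linear diagnostics are applied to $\sqrt m\,\Sigma^{-1/2}\bar g(y)$.

We use two conditions.

* **C1 (consistency).** For some $M$ and every $\epsilon>0$, the posterior probability that $P_\theta\|g\|^3\le M$ and $\|\mathrm{Cov}_\theta(g)-\Sigma\|\le\epsilon$ tends to one in probability.
* **C2 (Bernstein–von Mises).** Let $\tilde g$ be the coordinatewise projection of $g$ onto some closed subspace of mean-zero functions in $L^2(F)$. The posterior law of $\sqrt n\,\big(P_\theta g-Fg-n^{-1}\sum_i\tilde g(y_i^{\rm obs})\big)$ converges weakly, in probability, to $N(0,\mathrm{Cov}_F\,\tilde g)$.

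In regular parametric models, C2 holds with the span of the scores (van der Vaart, 1998, Chapter 10). Castillo and Rousseau (2015) give nonparametric examples with $\tilde g=g-Fg$.

**Theorem 4.** *Let $n,m\to\infty$ and assume C1. Suprema over $d$ range over all quasi-convex functions on $\mathbb R^k$.*

*(a) If $\limsup\sup_{\|v\|\le 1}\mathrm{err}_\beta(\ell_v)\le\beta$ for every $\beta\in(0,1/2)$, then*
$$\limsup\,\sup_d\,\mathrm{err}_\alpha(d)\le\alpha\big(1+\log(1/\alpha)\big).$$

*(b) If C2 holds and $m/n\to r\in(0,\infty)$, then $\limsup\sup_d\mathrm{err}_\alpha(d)\le B_r(z)$. If also $\tilde g=g-Fg$, the bound is $\alpha$.*

Part (a) needs neither a contraction rate nor a Gaussian posterior. In both parts the diagnostic may change with the sample size and need not have a limit law.

### 3.3 Choosing the split

The bound (1) gives a correction that requires no knowledge of the diagnostic. In the table, bounds are rounded up and cutoffs are rounded down.

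| Training : holdout | Bound at $\alpha=0.05$ | Bound at $\alpha=0.01$ | Cutoff guaranteeing level $0.05$ |
|---|---|---|---|
| 50 : 50 | 0.083 | 0.019 | 0.029 |
| 80 : 20 | 0.070 | 0.015 | 0.035 |
| 90 : 10 | 0.064 | 0.014 | 0.039 |

## 4 Comparing the two checks

The general bounds of Section 3 exceed $\alpha$. We now show that the PPC has no such excess, that the HPC does, and that the difference is caused by holding out data.

### 4.1 Posterior predictive checks are valid

**Theorem 5.** *Consider the PPC.*

*(a) In Gaussian regression with known variance, a full-rank design and a flat prior, $\mathrm{err}_\alpha(d)\le\alpha$ at every $\theta_0$ and for every quasi-convex $d$.*

*(b) Under C1 and C2, $\limsup\sup_d\mathrm{err}_\alpha(d)\le\alpha$.*

*(c) Let $d$ be three times continuously differentiable on $\mathbb R^m$, with nonvanishing gradient. If $d$ is not quasi-convex, then $\mathrm{err}_\alpha(d)>\alpha$ at $\theta_0=0$ in some model $y\sim N(y_0+\theta u,\sigma^2I_m)$ with a flat prior on $\theta\in\mathbb R$.*

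Thus, among smooth diagnostics without critical points, quasi-convexity is exactly the condition under which the PPC is valid in every Gaussian linear model.

### 4.2 Holdout checks can exceed their level

We next take the normal mean model $y_i\sim N(\theta,1)$, which Moran et al. also use to compare the checks.

**Theorem 6.** *Take a flat prior, $n\ge1$, $m\ge2$ and $r=m/n$. At every $\theta_0$, the HPC satisfies*
$$\lim_{\alpha\to0}\frac{\sup_d\mathrm{err}_\alpha(d)}{B_r(z)}=1,$$
*where the supremum is over quasi-convex $d$. Equivalently, the worst-case error is asymptotic to $\arctan(\sqrt r)\,\alpha\sqrt{\log(1/\alpha)/\pi}$.*

No constant multiple of $\alpha$ therefore bounds the error of the HPC. The same proof applies to functions of the sample mean in the model $N((\theta,0),I_2)$, so Theorem 4(b) is sharp in the same sense.

### 4.3 Validity requires using the data twice

Could another prior, or another way of fitting, give both calibration and validity? Keep the normal mean model and let $y\in\mathbb R^m$, $m\ge2$, be the data being checked. Simulate replicates from the model at $\theta\sim Q$, where $Q$ is a random distribution that may depend on $y$ and on other data.

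We make two assumptions. The pair $(Q,\bar y)$ is independent of $y_1-y_2$, and $\mathrm E\int|\theta|^j\,dQ<\infty$ for all $j$. The first holds for a posterior given any subset of the data containing both or neither of $y_1,y_2$. It also holds for a point mass at the corresponding maximum likelihood estimate, or at a single posterior draw. Let $\bar\theta$ be the mean of $Q$.

**Theorem 7.** *Suppose that, for one level $\alpha$ and one parameter $\theta_0$, the check is valid for every quasi-convex diagnostic. Then:*

*(a) $\mathrm E\,\bar\theta=\theta_0$ and $\mathrm{Cov}(\bar\theta,\bar y)=\mathrm{Var}(\bar\theta)$.*

*(b) For the linear diagnostic $d_\epsilon(y)=(y_1-y_2)/\sqrt2+\epsilon\sqrt m\,\bar y$, as $\epsilon\downarrow0$,*
$$\mathrm{err}_\alpha(d_\epsilon)=\alpha-\frac{\epsilon^2\,m\,z\,\phi(z)}2\;\mathrm E\!\int(\theta-\theta_0)^2\,dQ+o(\epsilon^2).$$

For a holdout check the covariance in (a) is zero, which forces $\bar\theta=\theta_0$ almost surely. So a holdout check cannot be valid for the whole class unless it already knows the truth. By (b), any check of this form that is valid for the whole class fails to be calibrated for a linear diagnostic, unless $Q$ is the point mass at $\theta_0$.

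### 4.4 Which diagnostics are safe?

The guarantees concern the upper tail of a quasi-convex diagnostic. Section 2.1 shows that the lower tail, and hence a two-sided $p$-value, can reject a true model almost always.

They also concern diagnostics of the data alone. Consider flat-prior regression with $p$ coefficients and the same design in both halves, and take the realized diagnostic $\|y-X\theta\|^2$ with $\theta$ drawn from the posterior. Its mean is $m+2p$ on the holdout and $m$ on a replicate, and both standard deviations are $O(\sqrt m)$. The resulting HPC rejects the true model with probability tending to one when $p/\sqrt m\to\infty$.

## 5 Discussion

We extended the frequentist theory of predictive checks from asymptotically normal diagnostics to all quasi-convex ones. For the HPC, accuracy on linear diagnostics gives approximate validity on the whole class, in any dimension. For the PPC in regular models, validity is exact. In the normal mean model, simulating from a fitted model cannot deliver both calibration and exact validity. The conservativeness of the PPC is thus the cost of a guarantee that the HPC gives up.

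Three questions remain open. We do not know the exact worst-case error of the HPC at a fixed level. Theorem 4 keeps the number of features fixed, although its bounds do not depend on that number. Finally, realized diagnostics need a different condition, since convexity does not protect them.

## A Proofs

**Notation.** Let $\gamma$ be the standard Gaussian measure. Call $U$ *superuniform* if $\Pr(U\le u)\le u$ for all $u\in[0,1]$. If $T,T'$ are i.i.d., then $\Pr(T'\ge T\mid T)$ is superuniform.

**Results used.**

* **(E)** For convex sets $A,B$ of positive measure and $0<\lambda<1$,
$$\Phi^{-1}\gamma(\lambda A+(1-\lambda)B)\ge\lambda\Phi^{-1}\gamma(A)+(1-\lambda)\Phi^{-1}\gamma(B)$$
(Ehrhard, 1983).
* **(P)** If $\nu$ has a log-concave density, then $\nu(\lambda A+(1-\lambda)B)\ge\nu(A)^\lambda\nu(B)^{1-\lambda}$ for convex $A,B$ (Prékopa, 1971).
* **(B)** For i.i.d. centered vectors $\xi_i\in\mathbb R^k$ with identity covariance, $|\Pr(m^{-1/2}\sum_{i\le m}\xi_i\in K)-\gamma(K)|\le C_k\mathrm E\|\xi_1\|^3/\sqrt m$ for all convex $K$ (Bentkus, 2003). Also, the $\delta$-neighborhood of $\partial K$ has Gaussian measure at most $C_k\delta$ (Bhattacharya and Ranga Rao, 1976, Section 3).
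* **(O)** A $C^2$ function on $\mathbb R^m$ with nonvanishing gradient is quasi-convex if $u^\top\nabla^2d(y)u\ge0$ whenever $u\perp\nabla d(y)$ (Otani, 1983).

### A.1 Reduction to linear diagnostics

**Lemma 1.** *Let $K$ be convex with $\gamma(K)=\Phi(w)$ and $w$ finite. There is a vector $v$ with $\|v\|\le1$ such that $\gamma(K-h)\le\Phi(w-\langle v,h\rangle)$ for all $h$.*

*Proof.* The function $f(h)=\Phi^{-1}\gamma(K-h)$ is finite and smooth, and it is concave by (E). It therefore lies below its tangent plane at zero. The Neyman–Pearson lemma gives $f(h)\le w+\|h\|$, so $\|\nabla f(0)\|\le1$. Take $v=-\nabla f(0)$. ∎

In the Gaussian holdout setting, translate so that $\mu_0=0$ and write $h$ for the posterior draw of the mean. Define
$$q(v,w)=\int\bar\Phi(w-\langle v,h\rangle)\,\Pi(dh\mid y^{\rm obs}),\qquad R(w)=\sup_{\|v\|\le1}\Pr\big(q(v,w)\le\alpha\big).$$
The function $q$ decreases in $w$, so $R$ is nondecreasing. The HPC $p$-value of $\ell_v$ is $q(v,W)$, where $W=\ell_v(y^{\rm new})$ is standard normal and independent of $y^{\rm obs}$.

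**Lemma 2.** *For every quasi-convex $d$, $\mathrm{err}_\alpha(d)\le\int R(w)\phi(w)\,dw$.*

*Proof.* Let $K=\{y:d(y)<d(y^{\rm new})\}$ and $U=1-\gamma(K)$. Then $U$ is superuniform, and in particular $U>0$ almost surely. Condition on $y^{\rm new}$.

If $U=1$, then $K$ is Lebesgue null and $p_{\rm hpc}=1$. Otherwise Lemma 1 gives $p_{\rm hpc}\ge q(v,\bar\Phi^{-1}(U))$, with $v$ determined by $y^{\rm new}$. Set $R(-\infty)=0$. By independence, in both cases
$$\Pr(p_{\rm hpc}\le\alpha\mid y^{\rm new})\le R(\bar\Phi^{-1}(U)).$$
The right side is nonincreasing in $U$. Its mean is therefore at most its mean for uniform $U$. ∎

**Proof of Theorem 1, upper bound.** If $q(v,w)\le\alpha$ and $W\ge w$, the check based on $\ell_v$ rejects. These two events are independent, so $R(w)\bar\Phi(w)\le a$. Lemma 2 gives
$$\mathrm{err}_\alpha(d)\le\int_0^1\min(1,a/u)\,du=a\big(1+\log(1/a)\big).\qquad∎$$

**Proof of Theorem 1, lower bound.** Let $J=\lfloor\log_4(1/\alpha)\rfloor$ and use coordinates $y_0,\dots,y_J$. The training data are an index $I$, with $\Pr(I=j)=\alpha4^j/20$ for $1\le j\le J$, and $I=0$ otherwise.

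If $I=0$, set $h=0$. If $I=j\ge1$, first draw $L\in\{j,\dots,J+1\}$ with
$$\Pr(L=l)=\pi_{jl}=\alpha2^{j+l}/4\qquad(j\le l\le J).$$
These weights sum to at most $1/2$, and the remaining mass goes to $J+1$. Then set $h_0=0$, draw $h_i\sim N(0,s^2)$ independently for $1\le i<j$, and put $h_i=-b$ for $j\le i<L$ and $h_i=0$ for $i\ge L$. The constants $b$ and $s$ are chosen below.

*The quasi-convex diagnostic.* Let $w_l=\bar\Phi^{-1}(4^{-l})>0$ and
$$d(y)=\max\{l\in\{1,\dots,J\}:y_0+y_l/\sqrt b\ge w_l\},\qquad\max\emptyset=0.$$
Its sublevel sets are intersections of half-spaces. Given $I=j$, the probability that $d(y^{\rm rep})\ge j$ does not depend on $s$. As $b\to\infty$ it tends to $\sum_{l=j}^J\pi_{jl}4^{-l}<\alpha/2$. Fix $b$ so that it is at most $\alpha$ for every $j$.

The check then rejects whenever $I=j$ and $d(y^{\rm new})\ge j$. The latter event has probability at least $4^{-j}$. Thus $\mathrm{err}_\alpha(d)\ge\alpha J/20$.

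*The linear diagnostics.* Fix $v$ and put $\delta=\alpha/(10J)$. Let $l$ be the first index in $\{1,\dots,J\}$ with $|v_l|>\delta/b$, or $l=J$ if there is none. The event $I=0$ contributes at most $\alpha$ to the error.

Suppose $1\le I=j\le l$. Given $L=l$, we have $\langle v,h\rangle\ge-J\delta$ with probability at least $1/2$. Hence $q(v,W)\ge\frac12\pi_{jl}\bar\Phi(W+J\delta)$, and rejection has probability at most $8\cdot2^{-j-l}+J\delta$. These values of $j$ together contribute at most $0.8\alpha+0.1\alpha$.

Suppose $I=j>l$. The Gaussian part of $\langle v,h\rangle$ has standard deviation at least $s\delta/b$, and the remaining part is at least $-bJ$. Rejection therefore requires $W+bJ\ge zs\delta/b$. For large $s$, this has probability at most $0.1\alpha$. Altogether, $a\le2\alpha$. ∎

**Proof of Theorem 2.** Fix $y^{\rm new}$ and let $K=\{d<d(y^{\rm new})\}$. Put $\psi(\mu,\sigma)=\Pr(\mu+\sigma\varepsilon\in K)$. Then $U=1-\psi(\mu_0,\sigma_0)$ is superuniform.

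Let $(\mu,\sigma)=\lambda(\mu_1,\sigma_1)+(1-\lambda)(\mu_2,\sigma_2)$ and $\beta=\lambda\sigma_1/\sigma$. Then
$$\frac{K-\mu}{\sigma}=\beta\,\frac{K-\mu_1}{\sigma_1}+(1-\beta)\,\frac{K-\mu_2}{\sigma_2}.$$
By (P), the set $\{\psi>\psi(\mu_0,\sigma_0)\}$ is convex. It is open because $\varepsilon$ has a density, and it excludes $(\mu_0,\sigma_0)$. It is therefore disjoint from a closed half-space with $(\mu_0,\sigma_0)$ on its boundary.

Let $V$ be the posterior probability of that half-space. Then $p_{\rm hpc}\ge UV$. By (2) and independence, $\Pr(p_{\rm hpc}\le\alpha\mid y^{\rm new})\le\min(1,\alpha/U)$. Integrating proves the bound.

For regression, let $\hat\theta$ be the least squares estimate, $\hat\sigma^2$ the unbiased variance estimate, and $u=X_{\rm new}^\top v$. Put $T(\theta,\sigma)=(u^\top(\theta-\hat\theta)+c\sigma)/\hat\sigma$. The posterior law of $T(\theta,\sigma)$ and the sampling law of $T(\theta_0,\sigma_0)$ both equal the law of
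$$\frac{\sqrt{u^\top(X_{\rm obs}^\top X_{\rm obs})^{-1}u}\;Z+c}{\sqrt{\chi^2_{n-p}/(n-p)}},$$
with $Z$ standard normal and independent of the denominator. The posterior probability in (2) is that of $T(\theta,\sigma)\ge T(\theta_0,\sigma_0)$, so it is superuniform. ∎

### A.2 Gaussian posteriors

**Lemma 3.** *Let $Y\sim N(0,I)$ and $H\sim N(0,V)$ be jointly Gaussian, and let $d$ be quasi-convex. Let $\pi(x,y)$ be the probability of $\{d\ge d(y)\}$ under $N(x,I+V)$. Then $\Pr(\pi(H,Y)\le\alpha)$ is at most*

*(a) $B_r(z)$, if $H$ and $Y$ are independent and $V\preceq rI$;*

*(b) $\alpha$, if $H$ and $Y$ are independent and $V=rI$;*

*(c) $\alpha$, if $H$ and $Y-H$ are independent.*

*Proof of (a).* This is the Gaussian holdout setting with posterior $N(H,V)$. For $\|v\|\le1$, put $\tan\omega=\sqrt{v^\top Vv}$, so that $0\le\omega\le\omega_*=\arctan\sqrt r$. Then
$$q(v,w)=\bar\Phi(w\cos\omega+W'\sin\omega)$$
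for a standard normal $W'$. By Lemma 2, the error is at most
$$\Pr\Big(\max_{0\le\omega\le\omega_*}(W\cos\omega+W'\sin\omega)\ge z\Big),\tag{3}$$
where $W,W'$ are independent standard normals.

Evaluate (3) in polar coordinates. At angles in $[0,\omega_*]$, the event is that the radius is at least $z$. This contributes $\omega_*e^{-z^2/2}/(2\pi)$. The sectors $[-\pi/2,0]$ and $[\omega_*,\omega_*+\pi/2]$ contribute $\bar\Phi(z)/2$ each. Other angles contribute nothing. So (3) equals $B_r(z)$.

*Proof of (b).* The case $r=0$ is immediate. Otherwise put $\lambda=1/(1+r)$, $Z=Y-H$ and $M=Y-\lambda Z$. The vectors $M$ and $Z$ are uncorrelated, hence independent. Let $Z'$ be an independent copy of $Z$, and set $Y'=M+\lambda Z'$.

Given $M$, the vectors $Y,Y'$ are i.i.d. A replicate can be written as $H+Z'=Y+(Y'-Y)/\lambda$. Say that $y$ *beats* $y'$ if $d(y+(y'-y)/\lambda)<d(y)$. Then
$$1-\pi(H,Y)=\Pr(Y\text{ beats }Y'\mid M,Y).$$

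This relation has no cycles. If $y$ beats $y'$, then $y'=(1-\lambda)y+\lambda x$ with $d(x)<d(y)$, so $d(y')\le d(y)$. Along a cycle of length $j$ through $y$, the function $d$ must equal a constant $t$. Composing the $j$ steps gives
$$y=(1-\lambda)^jy+\big(1-(1-\lambda)^j\big)\bar x,$$
with $\bar x$ in the convex set $\{d<t\}$. Thus $y=\bar x$, a contradiction.

Take $N$ conditionally i.i.d. copies of $Y$. They can be ordered so that each beats only later ones. Hence at most $j$ of them beat $N-j$ or more others. Fix $\beta\in(\alpha,1)$. By exchangeability, the first copy beats at least $N-\lfloor\beta N\rfloor$ others with probability at most $\beta$. On $\{\pi(H,Y)\le\alpha\}$ it does so for all large $N$, by the law of large numbers. Fatou's lemma bounds the error by $\beta$. Let $\beta\downarrow\alpha$.

*Proof of (c).* Here $Y\mid H\sim N(H,I-V)$. Fix $x$ and a convex set $K$, and let $\psi(h)$ be the probability of $K$ under $N(x+h,I-V)$. We claim that
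$$\psi(h)+\psi(-h)\le2\max(\psi(0),1/2).\tag{4}$$
This is clear if $\psi(0)=1$ or if either term on the left is zero.

Otherwise apply (E) to the sets $\{u:x\pm h+(I-V)^{1/2}u\in K\}$. With $a_\pm=\Phi^{-1}\psi(\pm h)$, it gives $a_++a_-\le2\Phi^{-1}\psi(0)$. In particular, both $a_\pm$ are finite. Put $s=\max(\Phi^{-1}\psi(0),0)$ and $t=|a_+-a_-|/2$. Then
$$\Phi(a_+)+\Phi(a_-)\le\Phi(s+t)+\Phi(s-t)\le2\Phi(s),$$
where the last step uses $\phi(s+u)\le\phi(s-u)$ for $s,u\ge0$. This proves (4).

Average (4) over $h\sim N(0,2V)$, taking $x=H$ and $K=\{d<d(Y)\}$. We get $\pi(H,Y)\ge\min(1-\psi(0),1/2)$. Given $H$, the variable $1-\psi(0)$ is superuniform. Since $\alpha<1/2$, the claim follows. ∎

**Proof of Theorem 3.** Part (b) is Lemma 3(b). For (a), put $\kappa^2=\theta_0^\top\Lambda\theta_0$ and $\zeta=\sqrt{z^2-\kappa^2}$. The posterior is $N(\hat\theta,S)$, where
$$\hat\theta-\theta_0=-S\Lambda\theta_0+SX_{\rm obs}^\top\varepsilon,\qquad\varepsilon\sim N(0,I_n).$$
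For $\|v\|\le1$, let $u=X_{\rm new}^\top v$, $s^2=\|X_{\rm obs}Su\|^2$ and $e^2=u^\top S\Lambda Su$. Then $s^2+e^2=u^\top Su\le r$. By Cauchy–Schwarz, $b=u^\top S\Lambda\theta_0$ satisfies $|b|\le\kappa e$.

For a standard normal $W'$, the event $q(v,w)\le\alpha$ reads
$$w+b+sW'\ge z\sqrt{1+s^2+e^2}.$$
By Cauchy–Schwarz again, the right side is at least $\zeta\sqrt{1+s^2}+\kappa e$. The event therefore implies $w\cos\omega+W'\sin\omega\ge\zeta$, where $\tan\omega=s\le\sqrt r$. Lemma 2 bounds the error by (3) with $\zeta$ in place of $z$, which is $B_r(\zeta)$. ∎

**Proof of Theorem 5(a).** Let $Y$ be the standardized noise, $V$ the projection onto the column space of the design, and $H=VY$. The standardized replicate has law $N(H,I+V)$, and $Y-H$ is independent of $H$. Apply Lemma 3(c). ∎

### A.3 General models

By affine invariance, take $Fg=0$ and $\Sigma=I$. Put $T(y)=\sqrt m\,\bar g(y)$ and $h=\sqrt m\,P_\theta g$. For the PPC, take $m=n$. Define
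$$\Delta_n=\sup_{K\text{ convex}}\Big|\Pr(T(y^{\rm rep})\in K\mid y^{\rm obs})-\int\gamma(K-h)\,\Pi(dh\mid y^{\rm obs})\Big|.$$
Apply (B) on the set in C1, and note that $N(0,\Sigma')\to N(0,I)$ in total variation as $\Sigma'\to I$. It follows that $\Delta_n\to0$ in probability. By (B), the law of $T(y^{\rm new})$ also tends to $\gamma$ uniformly on convex sets.

**Proof of Theorem 4(a).** Let $\mathrm{err}^*$ be the error in the Gaussian holdout setting with the same $y^{\rm obs}$ and the same posterior for $h$. Let $d$ be quasi-convex, or one of the $\ell_v$; in the latter case, condition on $\xi$ to obtain convex sets.

The tail functions $t\mapsto\Pr(d(y^{\rm rep})\ge t\mid y^{\rm obs})$ in the two settings differ by at most $\Delta_n$. The set of $t$ on which either tail is at most a given level is a half-line. The holdout diagnostic gives each half-line the same probability in both settings, up to $o(1)$. Hence, for every level $\beta$ and every $\epsilon>0$, uniformly in $d$,
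$$\mathrm{err}_\beta(d)\le\mathrm{err}^*_{\beta+\epsilon}(d)+o(1),\qquad \mathrm{err}^*_\beta(d)\le\mathrm{err}_{\beta+\epsilon}(d)+o(1).$$
For small $\epsilon$, the second inequality gives $\sup_v\mathrm{err}^*_{\alpha+\epsilon}(\ell_v)\le\alpha+2\epsilon+o(1)$. Apply Theorem 1 at level $\alpha+\epsilon$, use the first inequality, and let $\epsilon\downarrow0$. ∎

**Proof of Theorems 4(b) and 5(b).** For the PPC, set $r=1$. Let $Y_n$ be the value of $T$ on the checked data. Put $H_n=\sqrt m\,n^{-1}\sum_i\tilde g(y_i^{\rm obs})$ and $V=r\,\mathrm{Cov}_F\,\tilde g\preceq rI$.

By the central limit theorem, $(H_n,Y_n)$ converges in law to a Gaussian pair $(H,Y)$. For the HPC, this pair satisfies Lemma 3(a), or Lemma 3(b) when $\tilde g=g$. For the PPC, it satisfies Lemma 3(c), because the coordinates of $g-\tilde g$ are orthogonal to those of $\tilde g$. Let $G(\alpha)$ be the corresponding bound, which is continuous in $\alpha$.

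The maps $h\mapsto\gamma(K-h)$ are bounded and 1-Lipschitz. So C2 and $\Delta_n\to0$ show that the actual $p$-value equals $\pi(H_n,Y_n)+o_P(1)$, uniformly in $d$. It remains to bound $\Pr(\pi(H_n,Y_n)\le\alpha+\epsilon)$ for small $\epsilon>0$.

By Skorokhod's theorem, we may assume that $(H_n,Y_n)\to(H,Y)$ almost surely. Choose finitely many points $x_i$ such that, with probability at least $1-\epsilon$, one of them is within $\epsilon$ of $H$. The function $\pi(x,y)$ is 1-Lipschitz in $x$. Each set $C_i=\{y:\pi(x_i,y)>\alpha+3\epsilon\}$ is a sublevel set of $d$, and so is convex.

Suppose that $\pi(H_n,Y_n)\le\alpha+\epsilon$, $\|H_n-H\|\le\epsilon$ and $\|H-x_i\|\le\epsilon$. Then $Y_n\notin C_i$. If also $Y\notin C_i$, then $\pi(H,Y)\le\alpha+4\epsilon$. If $Y\in C_i$, then $Y$ is within $\|Y_n-Y\|$ of $\partial C_i$. By (B), this last event has probability tending to zero, uniformly in $d$. Therefore
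$$\limsup\,\sup_d\,\mathrm{err}_\alpha(d)\le G(\alpha+4\epsilon)+\epsilon.$$
Let $\epsilon\downarrow0$. ∎

### A.4 Necessity of quasi-convexity

**Proof of Theorem 5(c).** By (O), there are $y_0$ and a unit vector $u\perp\nabla d(y_0)$ with $u^\top\nabla^2d(y_0)u<0$. Rescale $d$ so that $d(y_0)=0$ and $e=\nabla d(y_0)$ is a unit vector. Write $u^\top\nabla^2d(y_0)u=-c$.

Write a point as $y_0+\sigma(se+x)$ with $x\perp e$, and put $A(s,x)=\frac12(se+x)^\top\nabla^2d(y_0)(se+x)$. Let $\sigma\downarrow0$ and $L=\log(1/\sigma)$. For $|s|,\|x\|\le L$, the function $d/\sigma$ is increasing in $s$ and equals $s+\sigma A(s,x)+O(\sigma^2L^3)$. In this range, for $|t-z|\le1$, the event $d/\sigma\ge t$ is therefore
$$s\ge t-\sigma A(t,x)+O(\sigma^2L^3).$$

Let $Y_1$ be the value of $\langle u,x\rangle$ in the data. Condition on $Y_1$, with $|Y_1|\le L/2$. All excluded events have probability $o(\sigma^2)$. For both the data and the replicate, $s$ is standard normal and independent of $x$. Thus, uniformly,
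$$\Pr(d/\sigma\ge t\mid Y_1)=\bar\Phi(t)+\sigma\phi(t)\,\mathrm E[A(t,x)\mid Y_1]+o(\sigma).$$
The conditional law of $x$ for the replicate is that for the data, plus an independent $N(0,2)$ multiple of $u$. This lowers $\mathrm E[A(t,x)\mid Y_1]$ by $c$.

Choose $t=z+\sigma\mathrm E[A(z,x)\mid Y_1]-\sigma c/2$, with the expectation taken for the data. The replicate's tail probability at $t$ is $\alpha-\sigma c\phi(z)/2+o(\sigma)<\alpha$. So the check rejects whenever the data satisfy $d/\sigma\ge t$. That event has probability $\alpha+\sigma c\phi(z)/2+o(\sigma)$, which exceeds $\alpha$ for small $\sigma$. ∎

### A.5 Sharpness of the holdout bound

**Proof of Theorem 6.** The upper bound is Theorem 3. For the lower bound, use the coordinates $Y_1=\sqrt m(\bar y-\theta_0)$ and $Y_2=(y_1-y_2)/\sqrt2$. On the holdout they are independent standard normals. Put $x=-\sqrt n(\bar y^{\rm obs}-\theta_0)\sim N(0,1)$. Given $x$, a replicate has coordinates
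$$\big(-\sqrt r\,x+\sqrt{1+r}\,N_1,\;N_2\big),\qquad N\sim N(0,I_2).$$

*The diagnostic.* Fix $\delta>0$ and $0<\omega_0<\omega_1<\arctan\sqrt r$. For $s\in[\omega_0,\omega_1]$, let $c_s=\tan(s)/\sqrt r$ and define the closed half-plane
$$E_s=\big\{(Y_1,Y_2):c_sY_1+\sqrt{1-c_s^2}\,Y_2\ge z\cos s\big\}.$$
Set $d=-\min\{s:(Y_1,Y_2)\in E_s\}$, with $\min\emptyset=\pi/2$. For $\omega\in[\omega_0,\omega_1]$ we have $\{d\ge-\omega\}=\bigcup_{\omega_0\le s\le\omega}E_s$. Its complement is convex, so $d$ is quasi-convex.

*The replicate probability.* Suppose $x=z\sin\omega+\delta/z$ with $\omega\in[\omega_0,\omega_1]$. The replicate lies in $E_s$ exactly when $\langle e_s,N\rangle\ge b(s)$, where
$$e_s=\cos s\,\big(c_s\sqrt{1+r},\sqrt{1-c_s^2}\big),\qquad b(s)=z\cos^2s+x\sin s.$$
The $e_s$ are unit vectors, and $s\mapsto e_s$ is Lipschitz with some constant $L$. Put $b=b(\omega)=z+(\delta/z)\sin\omega$. For large $z$ and $s\le\omega$,
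$$b(s)-b=(\sin\omega-\sin s)(z\sin s-\delta/z)\ge cz(\omega-s),$$
where $c=\frac12\sin\omega_0\cos\omega_1$.

Suppose that $\|N\|\le b+1$ and $\langle e_s,N\rangle\ge b(s)$ for some $s\le\omega$. Put $\Delta=\omega-s$. Then $\Delta\le1/(cz)$, and the component of $N$ orthogonal to $e_s$ has length at most $\sqrt{2b+1}$. Hence, for large $z$,
$$\langle e_\omega,N\rangle\ge b+\Delta\Big(cz-\tfrac12(b+1)L^2\Delta-L\sqrt{2b+1}\Big)\ge b.$$
It follows that
$$\Pr(d(y^{\rm rep})\ge-\omega\mid x)\le\bar\Phi(b)+e^{-(b+1)^2/2}\le\alpha e^{-\delta\sin\omega_0}+o(\alpha).$$
Here we used $\bar\Phi(z+t)\le e^{-zt}\bar\Phi(z)$ for $t\ge0$. For small $\alpha$, the right side is at most $\alpha$, uniformly in $\omega$.

*The error.* At this value of $x$, the check rejects whenever the holdout lies in $E_\omega$. Integrating over $x$ and using Mills' ratio,
$$\mathrm{err}_\alpha(d)\ge\int_{\omega_0}^{\omega_1}\bar\Phi(z\cos\omega)\,\phi(z\sin\omega+\delta/z)\,z\cos\omega\,d\omega\ge(1+o(1))\,e^{-\delta}\,\frac{\omega_1-\omega_0}{2\pi}\,e^{-z^2/2}.$$
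Now let $\delta\downarrow0$, $\omega_0\downarrow0$ and $\omega_1\uparrow\arctan\sqrt r$. Both claims follow from $\alpha\sim\phi(z)/z$ and $z^2\sim2\log(1/\alpha)$. ∎

### A.6 Necessity of double use

**Proof of Theorem 7.** Use the coordinates $(Y_1,Y_2)$ of Section A.5. Let $h=\sqrt m(\theta-\theta_0)$, with mean $\bar h$ under $Q$. A replicate has coordinates $(S,Z_2)$, where $S=h+Z_1$ and $Z_1,Z_2$ are independent standard normals. By assumption, $Y_2$ is independent of $(Q,Y_1)$.

Let $\epsilon\downarrow0$, put $L=\epsilon^{-1/20}$, and define the event $A=\{\mathrm E[S^8\mid Q]\le L^8\}$. Since all moments are finite, $\Pr(A^c)$ is smaller than every power of $\epsilon$. On $A$ we have $|\bar h|\le L$.

*Part (a).* Let $\eta=\pm\sqrt\epsilon$. Define
$$d(Y_1,Y_2)=\frac{Y_2-z+\epsilon Y_1}{1-\eta Y_1}\quad\text{if }\eta Y_1<1,$$
and $d=\infty$ otherwise. Its sublevel sets are intersections of half-planes, so it is quasi-convex. On $A$, put $\tau=\bar h/(1-\eta\bar h)+\epsilon^{3/4}$. Then
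$$\Pr(d(y^{\rm rep})<\epsilon\tau\mid Q)\ge\mathrm E\big[\Phi\big(z+\epsilon\{\tau(1-\eta S)-S\}\big)\mid Q\big]-(|\eta|L)^8.$$
The expression in braces has conditional mean $\epsilon^{3/4}(1-\eta\bar h)$ and conditional second moment $O(L^2)$. By Taylor's theorem, the right side is
$$1-\alpha+\phi(z)\epsilon^{7/4}(1+o(1))+O(\epsilon^{19/10}).$$
This exceeds $1-\alpha$ for small $\epsilon$, uniformly on $A$.

So on $A$ the check rejects whenever $d(y)\ge\epsilon\tau$. In particular it rejects whenever $Y_2\ge z+\epsilon D$, where
$$D=\tau(1-\eta Y_1)-Y_1=\frac{\bar h-Y_1}{1-\eta\bar h}+\epsilon^{3/4}(1-\eta Y_1).$$
Integrating over $Y_2$ and expanding gives
$$\mathrm{err}_\alpha(d)\ge\alpha-\epsilon\phi(z)\Big\{\mathrm E(\bar h-Y_1)+\eta\,\mathrm E[\bar h(\bar h-Y_1)]\Big\}+O(\epsilon^{7/4}).$$
Validity forces $\mathrm E(\bar h-Y_1)\ge0$. Reversing the sign of the first coordinate gives the opposite inequality, so $\mathrm E\bar h=0$. The two choices $\eta=\pm\sqrt\epsilon$ then force $\mathrm E[\bar h(\bar h-Y_1)]=0$. These two identities are (a).

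*Part (b).* Up to an additive constant, $d_\epsilon=Y_2+\epsilon Y_1$. Let $s^2=\mathrm{Var}(S\mid Q)$ and
$$t_\pm=z+\epsilon\bar h+\tfrac12\epsilon^2zs^2\pm\epsilon^{5/2}.$$
On $A$, Taylor's theorem gives
$$\mathrm E[\Phi(t_\pm-\epsilon S)\mid Q]=1-\alpha\pm\phi(z)\epsilon^{5/2}+O(\epsilon^3L^3).$$
For small $\epsilon$, the critical value of the check therefore lies between $t_-$ and $t_+$. Using $\mathrm E(\bar h-Y_1)=0$,
$$\begin{aligned}\mathrm{err}_\alpha(d_\epsilon)&=\mathrm E\,\bar\Phi\big(z+\epsilon(\bar h-Y_1)+\tfrac12\epsilon^2zs^2\big)+o(\epsilon^2)\\&=\alpha+\tfrac12\epsilon^2z\phi(z)\big\{\mathrm E(\bar h-Y_1)^2-\mathrm Es^2\big\}+o(\epsilon^2).\end{aligned}$$
By (a), $\mathrm E(\bar h-Y_1)^2=1-\mathrm E\bar h^2$. Also $\mathrm Es^2=1+\mathrm E\,\mathrm{Var}_Q(h)$. The term in braces therefore equals $-\mathrm E\int h^2\,dQ=-m\,\mathrm E\int(\theta-\theta_0)^2\,dQ$. ∎
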